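\documentclass[oneside,11pt]{article}
\usepackage{times,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{Pr}}
\newcommand{\eb}{\bar\epsilon}
\newcommand{\pf}{\noindent\textbf{Proof:}\ \ }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{The Sample Complexity of $(1+\epsilon)$-Approximate\\ Sparse Recovery in $\ell_\alpha$ for $0<\alpha\le 1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Most signals are only approximately sparse. We ask how many random non-adaptive linear measurements are needed to estimate a signal in $\mathbb{R}^N$, with probability $3/4$, so that the error $\sum_i|\hat x_i-x_i|^\alpha$ is at most $1+\epsilon$ times that of the best $K$-sparse approximation. For $0<\alpha\le1$, the range of Compressed Counting and the Count-Min sketch, we determine this number for all $1\le K\le N$ and $0\le\epsilon\le1$, up to factors depending only on $\alpha$.\\

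\noindent When $N\ge K/\epsilon^2$, the answer is $K\epsilon^{-\alpha/2}\log(eN/K)$. At $\alpha=1$ this closes the gap in $\ell_1/\ell_1$ recovery left by Price and Woodruff (2011), improving both their upper bound and their lower bound. For very small $\epsilon$ the complexity stops growing: at $\alpha=1$ and $\epsilon=0$ it is of order $K^{2/3}(N\log(eN/K))^{1/3}$.\\

\noindent The lower bound allows arbitrary real design matrices. It already holds for nonnegative signals, provided that $\alpha<1$ or $N\ge K/\epsilon^2$. The upper bound is attained in polynomial time. If $N\ge K/\epsilon^2$ and $K\le N^{0.99}$, it is attained by a very sparse design with one scan of the coordinates.
\end{abstract}

\section{Introduction}

Li, Zhang and Zhang~\cite{CCCS,VSCC} showed that a nonnegative signal can be recovered in one scan from measurements with maximally-skewed $\alpha$-stable weights, $0<\alpha<1$. In their analysis the signal enters through $\sum_i x_i^\alpha$, and precision becomes cheaper as $\alpha$ decreases. For $K$-sparse signals they found that a design of density about $1/K$ is enough. These results concern one design and one estimator. In this paper we find the cost of accuracy over \emph{all} designs and estimators, for signals that need not be exactly sparse. We also examine whether nonnegativity lowers this cost, and whether a very sparse design raises it.\\

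A \emph{scheme} draws a random real matrix $A$, independently of the signal, and observes $y=Ax$, that is,
\begin{align}
y_j=\sum_{i=1}^N x_ia_{ij},\qquad j=1,\dots,M.
\end{align}
It returns an estimate $\hat x$, a measurable function of $y$ and of the scheme's randomness. Fix $0<\alpha\le1$. Let $|x_{(1)}|\ge|x_{(2)}|\ge\cdots$ be the sorted magnitudes, and put $\sigma_K(x)=\sum_{i>K}|x_{(i)}|^\alpha$. We require that, for each $x$,
\begin{align}\label{goal}
\PP\left(\|\hat x-x\|_\alpha^\alpha\le(1+\epsilon)\,\sigma_K(x)\right)\ge 3/4 .
\end{align}
Here $\epsilon$ is a relative error, unlike the additive precision in~\cite{VSCC}, and $\hat x$ need not be $K$-sparse. Let $M^*$ be the least $M$ for which (\ref{goal}) is possible on $\mathbb{R}^N$. Let $M^*_+\le M^*$ be the least $M$ when only nonnegative signals are considered. Logarithms are natural. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha$.\\

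The case $\alpha=1$ is the standard for-each $\ell_1/\ell_1$ problem. Count-Min~\cite{CM} solves it with $O(K\epsilon^{-1}\log N)$ measurements, and Do Ba, Indyk, Price and Woodruff~\cite{DIPW} proved that $\Omega(K\log(N/K))$ are necessary. Price and Woodruff~\cite{PW} settled the dependence on $\epsilon$ for $\ell_2/\ell_2$ recovery. For $\ell_1/\ell_1$ recovery and large $N$ they obtained
\begin{align}\label{PWgap}
\frac{K}{\sqrt\epsilon\,\log^2(K/\epsilon)}\ \lesssim\ M^*\ \lesssim\ \frac{K\log^3(1/\epsilon)}{\sqrt\epsilon}\log N .
\end{align}
To our knowledge these are still the best published bounds. They do not decide whether $\epsilon^{-1/2}$ and $\log N$ must multiply. The factor $\epsilon^{-\alpha/2}$ also appears in the \emph{adaptive} algorithms of~\cite{NSWZ}. The problem is different if one matrix must work for all signals at once, in which case $\Omega(K/\epsilon^2)$ measurements are needed at $\alpha=1$ for large $N$~\cite{NNW}.\\

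To state the answer, define
\begin{align}\label{params}
\Lambda=\log\frac{eN}{K},\qquad
\epsilon_0=\left(\frac{K\Lambda^{\alpha/2}}{N}\right)^{\frac{2}{2+\alpha}},\qquad
\eb=\max(\epsilon,\epsilon_0),\qquad
\lambda=1+\log\frac{\eb}{\epsilon_0}.
\end{align}

\noindent\textbf{Main Result 1} (Theorems~\ref{thm_upper} and~\ref{thm_lower}): For $0<\alpha\le1$, $1\le K\le N$ and $0\le\epsilon\le1$,
\begin{align}\label{M0}
M^*\asymp M_0:=K\,\eb^{\,-\alpha/2}\,\Lambda^{\alpha/2}\,\lambda^{1-\alpha/2}.
\end{align}
In particular,
\begin{align}
M^*&\asymp K\epsilon^{-\alpha/2}\log(eN/K) &&\text{if } N\ge K/\epsilon^2,\label{mainregime}\\
M^*&\asymp K^{\frac2{2+\alpha}}\left(N\log(eN/K)\right)^{\frac{\alpha}{2+\alpha}} &&\text{if } 0\le\epsilon\le\epsilon_0 .
\end{align}
Moreover, $M_+^*\asymp M_0$ if $\alpha<1$, and also if $\alpha=1$ and $N\ge K/\epsilon^2$.\\

So accuracy is indeed cheaper at small $\alpha$, with exact exponent $\alpha/2$. In the cases just listed, nonnegativity saves at most a constant factor.\\

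\noindent\textbf{Main Result 2} (Theorem~\ref{thm_sparse}): If $N\ge K/\epsilon^2$, then (\ref{goal}) can be achieved in one scan from $O(K\epsilon^{-\alpha/2}\log(eN))$ measurements, using a 0/1 design with $O(\log(eN))$ nonzero entries per coordinate on average. This number of measurements has the optimal order when $K\le N^{0.99}$.\\

The upper bounds refine an idea from~\cite{PW}: the loss from missed large coordinates can be repaid by recovering a random sample of smaller ones. Our contribution there is an allocation of measurements among the samples whose costs form a convergent series.

The lower bound is the main step. Like~\cite{DIPW}, it superposes geometrically decreasing scales. The new ingredient is to make the background signal both self-similar and infinitely divisible. Self-similarity limits the information that any design can collect at each scale. Infinite divisibility then shows that multiplying the height of a spike by $s$ multiplies this limit by at most $s^2$, as it would in Gaussian noise.

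\section{An Illustration}\label{sec_ill}

We first explain (\ref{M0}) informally. Suppose that $x$ has $K$ spikes of height $s$ and $L$ further entries of height one. A design that treats all coordinates alike should miss the spikes if $M\ll L\Lambda/s^2$. Missing them costs $Ks^\alpha$, which matters if $Ks^\alpha\gg\epsilon L$. The design may instead look at a small sample of the coordinates and locate about $M/\log(eN/L)$ of the unit entries. This fails to repay the loss if $M\ll Ks^\alpha\log(eN/L)$. Balancing the three conditions subject to $L\le N$ suggests
\begin{align}
s_0=\left(\frac{\Lambda}{\lambda\eb}\right)^{1/2},\qquad L_0=\frac{Ks_0^\alpha}{\eb}.
\end{align}

The proofs use only the following exact consequences of the definitions. Since $1\le\Lambda\le N/K$, we have $K/N\le\epsilon_0\le1$. Hence $1\le\lambda\le\Lambda$ and $s_0^2\ge1/\eb\ge1$. Direct substitution gives $N/L_0=(\eb/\epsilon_0)^{1+\alpha/2}\lambda^{\alpha/2}$, and therefore
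\begin{align}\label{ident}
M_0=Ks_0^\alpha\lambda=\frac{L_0\Lambda}{s_0^2},\qquad
\lambda\le\log\frac{eN}{L_0}\le2\lambda,\qquad
\Lambda\le2\lambda+3\log s_0 .
\end{align}
The last inequality uses $L_0/K\le s_0^3$. Also $L_0\le N$, with equality if $\epsilon\le\epsilon_0$.

If $N\ge K/\epsilon^2$, then $\epsilon/\epsilon_0\ge(N/K)^{1/6}\Lambda^{-1/3}\gtrsim(N/K)^{1/12}$. In that case
\begin{align}\label{large}
\eb\asymp\epsilon,\qquad\lambda\asymp\Lambda,\qquad s_0\asymp\epsilon^{-1/2},
\end{align}
which turns (\ref{M0}) into (\ref{mainregime}).

\section{Analysis of the Recovery Procedure}

For a vector $v$, write $Q_v(r)=\sum_{i>r}v_{(i)}^2$ for its energy beyond the $r$ largest entries. We often use the inequality $|a+b|^\alpha\le|a|^\alpha+|b|^\alpha$. If $r\ge2K$, then $|x_{(i)}|^\alpha\le2\sigma_K(x)/r$ for $i>r$, so
\begin{align}\label{tail}
Q_x(r)\le\frac r2\left(\frac{2\sigma_K(x)}{r}\right)^{2/\alpha}.
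\end{align}

\subsection{Error Probability of One Block}

The design is assembled from blocks of the following kind.

\begin{lemma}\label{lem_block}
Let $1\le m\le\min(n,W)$ be integers and $0<\zeta\le1/4$. There is a polynomial-time scheme with $O(W\log(en/m)\log(1/\zeta))$ measurements which, for each $v\in\mathbb{R}^n$, returns $z\in\mathbb{R}^n$ such that with probability at least $1-\zeta$,
\begin{align}\label{block}
\max_{|S|\le m}\ \sum_{i\in S}|z_i-v_i|^\alpha\le\Delta:=2m\left(\frac{Q_v(W)}{W}\right)^{\alpha/2}.
\end{align}
\end{lemma}
\pf See Appendix~\ref{app_block}.\done

A block \emph{selects} the set $S$ of the $m$ indices with the largest $|z_i|$. For any set $T$ of $m$ indices there is a bijection $\pi:S\to T$, equal to the identity on $S\cap T$, with $|z_i|\ge|z_{\pi(i)}|$. So (\ref{block}) implies
\begin{align}\label{match}
\sum_{i\in S'}|v_i|^\alpha\ge\sum_{i\in S'}|v_{\pi(i)}|^\alpha-2\Delta\qquad\text{for every } S'\subseteq S .
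\end{align}

\subsection{The Design and Its Sample Complexity}

Let $J\ge1$ be the least integer with $2^J\ge s_0^2$, so that $2^J\le2s_0^2$. Put
\begin{align}
w=\left\lceil48L_0/s_0^2\right\rceil+196J^2K,\qquad r_j=2^{J-j}w\quad(0\le j\le J).
\end{align}
Note that $r_0\ge48L_0$. Block $0$ applies Lemma~\ref{lem_block} to all of $x$, with $m=K$, $W=w$ and $\zeta=1/100$. For each $1\le j\le J$ with $r_j<N$, set
\begin{align}
m_j=\left\lceil48j^2K2^{\alpha(J-j)/2}\right\rceil,\qquad
n_j=\left\lceil\frac{4m_jN}{r_j}\right\rceil,\qquad
W_j=\left\lceil500j^2m_j(98j^4)^{2/\alpha}\right\rceil .
\end{align}
Block $j$ applies Lemma~\ref{lem_block} to a uniformly random set of $n_j$ coordinates, with $m=m_j$, $W=W_j$ and $\zeta=1/(100j^2)$. The choice of $w$ ensures $4m_j\le r_j$, so $m_j\le n_j\le N$. The sampling rate $\gamma_j=n_j/N$ lies between $4m_j/r_j$ and $5m_j/r_j$.

Let $S_j$ be the set selected by block $j$. If a coordinate is selected by some block, $\hat x_i$ is its estimate from the first such block. Otherwise $\hat x_i=0$.

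\begin{theorem}\label{thm_upper}
For $0<\alpha\le1$, $1\le K\le N$ and $0\le\epsilon\le1$, this scheme uses $O(M_0)$ measurements and satisfies (\ref{goal}) for every $x\in\mathbb{R}^N$.
\end{theorem}
\pf See Appendix~\ref{app_upper}.\done

\noindent\textbf{Remark:}\ \ The estimator does not need to know which sample is useful. The errors of all blocks together are at most a constant times the error bound of block $0$. The proof shows that either this total is within the tolerance, or a single sample repays it.

\subsection{A Very Sparse Design with One Scan}

\begin{theorem}\label{thm_sparse}
Let $0<\alpha\le1$, $0<\epsilon\le1$ and $N\ge K/\epsilon^2$. Then (\ref{goal}) holds on $\mathbb{R}^N$ for a 0/1 design with $O(K\epsilon^{-\alpha/2}\log(eN))$ measurements and $O(N\log(eN))$ nonzero entries. The estimate is computed in one scan of the coordinates.
\end{theorem}
\pf The Count-Sketch theorem~\cite{CCF} states that $O(\log(n/\zeta))$ signed hash tables of width $O(W)$, decoded by coordinate-wise medians, give $\|z-v\|_\infty^2\le Q_v(W)/W$ with probability $1-\zeta$. This implies (\ref{block}), so we may use it in every block. Since $J=O(\log(eN))$, each block has $O(\log(eN))$ tables.

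By (\ref{widths}) in Appendix~\ref{app_upper} and by (\ref{large}), $w+\sum_jW_j\lesssim Ks_0^\alpha\asymp K\epsilon^{-\alpha/2}$. This bounds the number of measurements. The number of nonzero entries is bounded because
\[
\sum_{j\ge1}\gamma_j\le\sum_{j=1}^J\frac{245j^2K}{w}\,2^{-(J-j)/2}\le5 .
\]
Each signed measurement is a difference of two 0/1 measurements. One scan computes the medians for every coordinate and keeps the largest ones in each block.\done

\section{Poisson Signals and the Worst-Case Sample Complexity}

The signal of Section~\ref{sec_ill} does not give a lower bound as it stands. It takes finitely many values, and one exact real measurement can separate them all. We therefore repeat the background at infinitely many scales.

Throughout this section, $A$ is a fixed real matrix with $M$ rows. This loses nothing. If a scheme satisfies (\ref{goal}), then for any random signal some fixed choice of its randomness succeeds with probability at least $3/4$. Put
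\begin{align}
\tau=1/100,\qquad\rho=\tau^{1/\alpha},\qquad H=M\log(1/\rho).
\end{align}

A \emph{Poisson vector of intensity $v$} has $N$ i.i.d.\ Poisson$(v)$ coordinates. In the \emph{signed version}, each coordinate is instead the sum of Poisson$(v)$ many independent random signs. In both versions, intensities add when independent vectors are added. Given positive integers $s$ and $n$, set
\begin{align}
L=100nsK,\qquad p=L/N,\qquad\beta=100K/N ,
\end{align}
so that $p=ns\beta$. Our random signal is
\begin{align}\label{prior}
x=sB+u,\qquad u=\sum_{l\ge0}\rho^l\xi_l .
\end{align}
Here $B,\xi_0,\xi_1,\dots$ are independent Poisson vectors of the same version. The vector $B$ has intensity $\beta$, and each $\xi_l$ has intensity $p$.

\subsection{Information in the Measurements}

The first lemma is a form of a known fact about self-similar measures~\cite{FH}. See~\cite{WV} for the role of information dimension in compressed sensing.

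\begin{lemma}\label{lem_ss}
Let $Z_0,Z_1,\dots$ be i.i.d.\ vectors in $\mathbb{R}^M$ with finite second moment. Let $0<q<1$ and $Y=\sum_{l\ge0}q^lZ_l$. Then $I(Z_0;Y)\le M\log(1/q)$.
\end{lemma}
\pf See Appendix~\ref{app_ss}.\done

\begin{lemma}\label{lem_info}
For either version of (\ref{prior}) and every $l\ge0$,
\begin{align}
I(\xi_0,\dots,\xi_l;Ax)\le(l+1)H,\qquad I(B;Ax)\le\frac{sH}{n}=\frac{100Ks^2}{L}\,H .
\end{align}
\end{lemma}
\pf Group the scales of $Au$ into runs of length $l+1$, and apply Lemma~\ref{lem_ss} with $q=\rho^{l+1}$. Adding the independent vector $sAB$ cannot increase the information. This proves the first bound.

For the second, write $u=u^1+\dots+u^s$, where the $u^j$ are i.i.d.\ and have the form of $u$ with intensity $p/s=n\beta$. Then $Ax=\sum_jA(B+u^j)$. The summands are independent given $B$, so
\[
I(B;Ax)\le s\,I\big(B;A(B+u^1)\big).
\]
Next split the top scale of $u^1$, writing $u^1=B_1+\dots+B_n+u'$ with independent copies $B_1,\dots,B_n$ of $B$. Removing the independent noise $AB_1$ can only increase the information about $B$. Hence
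\[
I\big(B;A(B+u^1)\big)\le I\big(B;A(B+B_2+\dots+B_n+u')\big)=I(B_1;Au^1).
\]
The $B_i$ are independent and play symmetric roles. So $nI(B_1;Au^1)\le I(B_1,\dots,B_n;Au^1)$, and the latter is at most $H$ by Lemma~\ref{lem_ss}.\done

\subsection{The Gain of an Estimator}

For an estimator $\hat x=\hat x(Ax)$, define its \emph{gain} over the zero estimate by
\begin{align}
G=\|x\|_\alpha^\alpha-\|x-\hat x\|_\alpha^\alpha,\qquad G_+=\max(G,0).
\end{align}
We show that success forces a large gain, and that a large gain requires information. Below, $p_0>0$ is a sufficiently small constant depending only on $\alpha$.

\begin{lemma}\label{lem_need}
Suppose $p\le p_0$ and $240\epsilon L\le Ks^\alpha$. For either version of (\ref{prior}), an estimator that satisfies $\|\hat x-x\|_\alpha^\alpha\le(1+\epsilon)\sigma_K(x)$ with probability at least $3/4$ has $\E G_+\ge Ks^\alpha/8$.
\end{lemma}
\pf We have $\E|u_i|^\alpha\le p/(1-\tau)\le2p$. So the number of $i$ with $B_i\ne0$ and $|u_i|^\alpha\le1/2$ is binomial, with mean at least $N\beta e^{-\beta}(1-4p)\ge50K$. By Chebyshev's inequality it is at least $K$ with probability at least $0.95$. Each such coordinate has $|x_i|^\alpha\ge s^\alpha/2$.

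Also $\E\|x\|_\alpha^\alpha\le100Ks^\alpha+2L\le3L$, so $\|x\|_\alpha^\alpha\le60L$ with probability at least $0.95$. When both events occur and the estimator succeeds,
\[
G\ge\big(\|x\|_\alpha^\alpha-\sigma_K(x)\big)-\epsilon\|x\|_\alpha^\alpha\ge Ks^\alpha/2-60\epsilon L\ge Ks^\alpha/4 .
\]
This has probability at least $0.65$.\done

\begin{lemma}\label{lem_gain}
Suppose $p\le p_0$, and let $l_0=\lfloor p^{-1/2}/10\rfloor$. Use the nonnegative version of (\ref{prior}) if $\alpha<1$, and the signed version if $\alpha=1$. Then every estimator satisfies
\begin{align}\label{gain}
\E G_+\ \lesssim\ \frac{H+1}{\log(1/p)}+s^\alpha\,\frac{sH/n+1}{\log(1/\beta)}+K\tau^{l_0}.
\end{align}
For $\alpha=1$ and the nonnegative version, (\ref{gain}) holds with $N\tau^{l_0}$ in place of $K\tau^{l_0}$.
\end{lemma}
\pf See Appendix~\ref{app_gain}.\done

\noindent\textbf{Remark:}\ \ The first term bounds the gain from the background, and the second bounds the gain from the spikes. They correspond to the two strategies of Section~\ref{sec_ill}. The lemma applies to dense estimates as well as sparse ones.

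\subsection{Worst-Case Sample Complexity}

When $\epsilon$ is not small, we use the bound of~\cite{DIPW} in the following form, which covers $\alpha<1$ and nonnegative signals.

\begin{lemma}\label{lem_basic}
For $0<\alpha\le1$, $1\le K\le N$ and $0\le\epsilon\le1$, we have $M_+^*\gtrsim K\Lambda$.
\end{lemma}
\pf See Appendix~\ref{app_basic}.\done

\begin{theorem}\label{thm_lower}
For $0<\alpha\le1$, $1\le K\le N$ and $0\le\epsilon\le1$, we have $M^*\gtrsim M_0$. If $\alpha<1$ or $N\ge K/\epsilon^2$, then also $M^*_+\gtrsim M_0$.
\end{theorem}
\pf Let $s=\lceil s_0\rceil\le2s_0$, and let $c_1\le\min(p_0,1/240)$ be a small constant depending only on $\alpha$. If $c_1L_0<100sK$, then $M_0=L_0\Lambda/s_0^2\lesssim K\Lambda$, and Lemma~\ref{lem_basic} finishes the proof.

Otherwise choose $n\ge1$ so that $L=100nsK$ lies in $[c_1L_0/2,\ c_1L_0]$. Then $\beta\le p\le c_1$ and $\epsilon L\le c_1Ks^\alpha$, so Lemmas~\ref{lem_need} and~\ref{lem_gain} apply. If $c_1$ is small enough, the terms of (\ref{gain}) that do not involve $H$ contribute at most $Ks^\alpha/16$ to the bound on $\E G_+$. Therefore
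\[
Ks^\alpha\lesssim\frac{H}{\log(1/p)}+\frac{Ks^{\alpha+2}H}{L\log(1/\beta)} .
\]
By (\ref{ident}) we have $\log(1/p)\ge\lambda$. For small $c_1$ we also have $\log(1/\beta)\ge\Lambda/2$. It follows that
\[
M\asymp H\gtrsim\min\left(Ks^\alpha\lambda,\ \frac{L\Lambda}{s^2}\right)\asymp M_0 .
\]
For $\alpha<1$, the signal used here is nonnegative.

It remains to treat nonnegative signals when $\alpha=1$ and $N\ge K/\epsilon^2$. By (\ref{large}), $L_0\lesssim K\epsilon^{-3/2}\le K(N/K)^{3/4}$. Thus $p\lesssim(K/N)^{1/4}$, which gives $N\tau^{l_0}\lesssim Kp^{-4}\tau^{l_0}$. Since $p^{-4}\tau^{l_0}\to0$ as $p\to0$, this term is also absorbed by taking $c_1$ small.\done

\subsection{Sample Complexity when the Estimate Must Be $K$-Sparse}

The exponent $\alpha/2$ relies on the freedom to report more than $K$ coordinates, as Price and Woodruff observed for $\alpha=1$. Their bounds for $K$-sparse estimates also differ by a logarithmic factor. The tools above remove it. The resulting rate parallels the one known for heavy hitters~\cite{JST}.

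\begin{theorem}\label{thm_Ksparse}
Let $0<\alpha\le1$, $0<\epsilon\le1$ and $N\ge K/\epsilon^2$. If $\hat x$ must be $K$-sparse, then the least number of measurements for (\ref{goal}) is of order $K\epsilon^{-1}\log(eN/K)$, both for real and for nonnegative signals.
\end{theorem}
\pf See Appendix~\ref{app_Ksparse}.\done

\section{Conclusion}

For $0<\alpha\le1$ and success probability $3/4$, we have determined the order of the sample complexity of $(1+\epsilon)$-approximate recovery as a function of $N$, $K$ and $\epsilon$. When $N\ge K/\epsilon^2$ and $K\le N^{0.99}$, the two features sought in~\cite{VSCC}, a very sparse design and a single scan, cost only a constant factor. In the same range, nonnegativity of the signal saves only a constant factor.

We have not treated $1<\alpha<2$, or the dependence on a small failure probability (see~\cite{LNW} for related problems). For nonnegative signals with $\alpha=1$ and $N<K/\epsilon^2$, our upper bound applies, but we do not claim that it is tight.

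\appendix

\section{Proof of Lemma~\ref{lem_block}}\label{app_block}

If $W>n/2$, measure every coordinate. Otherwise we use the theorem of Gilbert, Li, Porat and Strauss~\cite{GLPS}: there is a polynomial-time scheme with $O(W\log(en/W))$ measurements which, for each $v$, returns $v'$ with $\|v-v'\|_2^2\le CQ_v(W)$ with probability at least $3/4$. Here $C$ is an absolute constant.

Run $O(\log(1/\zeta))$ independent copies. With probability at least $1-\zeta/2$, more than half of them succeed. Among the outputs, let $v'$ be the center of a smallest ball that contains more than half of them. By the triangle inequality, $\|v-v'\|_2^2\le9CQ_v(W)$ on that event. Condition on such a $v'$, and put $\nu^2=Q_v(W)/W$. If $\nu=0$, the remaining step has no error, so assume $\nu>0$.

Independently, take an odd number $D\ge3$ of signed hash tables of $v$, each of width $\lceil900CW\rceil$, with fully random hashes and signs. By linearity, the decoder can compute the same tables for $v-v'$. Each table estimates $v_i-v_i'$ with mean squared error at most $\nu^2/100$. Let $z_i$ be $v_i'$ plus the median of these estimates, and let $d_i=|z_i-v_i|$. For $t\ge1$,
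\[
\PP(d_i>t\nu)\le2^D(100t^2)^{-D/2}=(5t)^{-D}.
\]
Integrating this tail gives $\E\sum_id_i^\alpha1\{d_i>\nu\}\le2n5^{-D}\nu^\alpha$. Choose $D$ minimal subject to $D\ge\log(4n/(\zeta m))$. By Markov's inequality, the sum is at most $m\nu^\alpha$ with probability at least $1-\zeta/2$. In a set of at most $m$ coordinates, those with $d_i\le\nu$ contribute at most another $m\nu^\alpha$. This proves (\ref{block}).

\section{Proof of Theorem~\ref{thm_upper}}\label{app_upper}

\noindent\textbf{Number of measurements.} By (\ref{ident}), $J^2\Lambda\lesssim\lambda(1+\log s_0)^3\lesssim\lambda s_0^\alpha$. Hence
\begin{align}\label{widths}
w\lesssim M_0/\Lambda\le Ks_0^\alpha,\qquad W_j\lesssim j^{4+8/\alpha}\,2^{-\alpha j/2}\,Ks_0^\alpha .
\end{align}
Block $0$ costs $O(w\Lambda)=O(M_0)$. For $j\ge1$ we have $n_j/m_j\le5N/r_j\le2^jN/L_0$, so $\log(en_j/m_j)\le2\lambda+j$. The other blocks therefore cost at most a constant times
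\[
Ks_0^\alpha\sum_{j\ge1}j^{4+8/\alpha}\,2^{-\alpha j/2}(2\lambda+j)\log(100j^2)\lesssim Ks_0^\alpha\lambda=M_0 .
\]

\noindent\textbf{Errors of the blocks.} Fix $x$ and a ranking of its coordinates by magnitude. Write $Q=Q_x$, $\sigma=\sigma_K(x)$ and $\nu^2=Q(w)/w$. Let $\Delta_j$ be the right side of (\ref{block}) for block $j$, so that $\Delta_0=2K\nu^\alpha$.

For $j\ge1$, Markov's inequality shows that each of the following fails with probability at most $1/(100j^2)$:
\begin{itemize}
\item the sample contains at most $500j^2m_j$ of the $r_j$ largest coordinates;
\item the other sampled coordinates have energy at most $500j^2m_jQ(r_j)/r_j$.
\end{itemize}
We have $W_j\ge500j^2m_j$ and $Q(r_j)/r_j\le2^{-(J-j)}\nu^2$. So when both statements hold,
\[
\Delta_j\le2m_j\left(\frac{500j^2m_j}{W_j}\,2^{-(J-j)}\nu^2\right)^{\alpha/2}\le\frac{98j^2K\nu^\alpha}{98j^4}=\frac{K\nu^\alpha}{j^2}.
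\]
With probability at least $0.94$, these statements and (\ref{block}) hold for all blocks. Assume this from now on. Then $\sum_{j\ge0}\Delta_j\le4K\nu^\alpha$.

Let $U=\bigcup_jS_j$. The error on $U$ is at most $\sum_j\Delta_j$. By (\ref{match}), applied to the $K$ largest coordinates, $\sum_{i\in S_0}|x_i|^\alpha\ge\|x\|_\alpha^\alpha-\sigma-2\Delta_0$. Thus
\begin{align}\label{account}
\|\hat x-x\|_\alpha^\alpha\le\sigma+2\Delta_0+\sum_{j\ge0}\Delta_j-\sum_{i\in U\setminus S_0}|x_i|^\alpha .
\end{align}

\noindent\textbf{Case 1: $Q(r_0)\ge Q(w)/2$.} The right side of (\ref{account}) is at most $\sigma+12K\nu^\alpha$. If $\epsilon<\epsilon_0$, then $r_0\ge L_0=N$, so $\nu=0$. Otherwise $\eb=\epsilon$, and (\ref{tail}) gives $\nu^2\le2^J(2\sigma/r_0)^{2/\alpha}$. Hence
\[
12K\nu^\alpha\le\frac{24K2^{\alpha J/2}}{r_0}\,\sigma\le\frac{24\sqrt2\,Ks_0^\alpha}{48L_0}\,\sigma\le\epsilon\sigma .
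\]

\noindent\textbf{Case 2: $Q(r_0)<Q(w)/2$.} Since $r_J=w$ and $\sum_j1/(4j^2)<1/2$, some $1\le j\le J$ satisfies
\[
Q(r_j)-Q(2r_j)\ge Q(w)/(4j^2)>0 .
\]
This $j$ depends only on $x$. It has $r_j<N$, so block $j$ is present. Each of the $r_j$ largest coordinates has magnitude at least
\[
a=\left(\frac{Q(w)}{4j^2r_j}\right)^{1/2}=\frac{\nu\,2^{-(J-j)/2}}{2j}.
\]
The number of these coordinates in the sample is hypergeometric. Its mean is at least $4m_j\ge192$, and its variance is at most its mean. By Chebyshev's inequality, it is at least $m_j$ except with probability $0.01$.

Apply (\ref{match}) with $T$ equal to $m_j$ of these coordinates and $S'=S_j\setminus S_0$. Since $|S'|\ge m_j-K\ge m_j/2$,
\[
\sum_{i\in U\setminus S_0}|x_i|^\alpha\ge\frac{m_ja^\alpha}{2}-2\Delta_j\ge12K\nu^\alpha-2\Delta_j .
\]
Now (\ref{account}) gives $\|\hat x-x\|_\alpha^\alpha\le\sigma+3\sum_{j'\ge0}\Delta_{j'}-12K\nu^\alpha\le\sigma$.

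In either case the scheme succeeds with probability at least $0.93$.

\section{Proof of Lemma~\ref{lem_ss}}\label{app_ss}

Let $\Gamma$ be an independent standard Gaussian vector in $\mathbb{R}^M$, and let $\phi(t)$ be the differential entropy of $Y+t\Gamma$. It is finite for $t>0$. It is bounded above on $(0,1]$, because $Y$ has finite second moment.

We have $Y=Z_0+qY'$, where $Y'$ is a copy of $Y$ independent of $Z_0$. The scaling rule for differential entropy gives
\[
I(Z_0;Y+q^j\Gamma)=\phi(q^j)-\phi(q^{j-1})+M\log(1/q).
\]
Average over $j=1,\dots,T$. The differences telescope, so the average is at most $M\log(1/q)+C/T$, with $C$ independent of $T$. Hence $\liminf_jI(Z_0;Y+q^j\Gamma)\le M\log(1/q)$. Mutual information is lower semicontinuous under weak convergence, and the claim follows.

\section{Proof of Lemma~\ref{lem_gain}}\label{app_gain}

Write $Y=Ax$.\\

\noindent\textbf{Step 1: a variational bound.} Let $Z$ be a random element, and suppose that $\E e^{F(Z,y)}\le1$ for every fixed $y$. Then $e^{F_+}$ has mean at most $2$ under the product of the laws of $Z$ and $Y$. The Donsker--Varadhan inequality gives
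\begin{align}\label{DV}
\E F(Z,Y)_+\le I(Z;Y)+\log2 .
\end{align}
Now let $\xi$ be a Poisson vector of either version, with intensity $v\le e^{-2}$. Let $\omega_i=\omega_i(Y)\in[0,1]$ be weights, and put $\theta=\frac12\log(1/v)\ge1$. For fixed $\omega\in[0,1]$, convexity gives
\[
\log\E e^{\theta\omega|\xi_i|}\le v(e^{\theta\omega}-1)\le v\omega e^\theta\le\theta\omega\sqrt v .
\]
So (\ref{DV}) applies to $F=\theta\sum_i\omega_i(|\xi_i|-\sqrt v)$, and it yields
\begin{align}\label{weights}
\sum_i\omega_i|\xi_i|\le\sqrt v\sum_i\omega_i+R,\qquad R\ge0,\qquad\E R\le\frac{2\,(I(\xi;Y)+1)}{\log(1/v)} .
\end{align}

\noindent\textbf{Step 2: scalar inequalities.} For real $h$ and $b$, let $g(h,b)=|b|^\alpha-|b-h|^\alpha$ and $t=|h|^\alpha$. Subadditivity gives
\begin{align}\label{scalar}
|g(h,b)|\le t,\qquad g(h,b)\le-t+2\min(|b|^\alpha,t),\qquad|g(h,b)-g(h,b')|\le2|b-b'|^\alpha .
\end{align}
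We have $G=\sum_ig(\hat x_i,x_i)$. Put $t_i=|\hat x_i|^\alpha$. Call $i$ \emph{large} if $t_i>\tau^{l_0}$, and \emph{small} if $0<t_i\le\tau^{l_0}$. These sets are functions of $Y$. Coordinates with $t_i=0$ contribute nothing.\\

\noindent\textbf{Step 3: large coordinates.} The entries of $B$ and $\xi_l$ are integers, so (\ref{scalar}) implies
\[
g(\hat x_i,x_i)\le-t_i+2|B_i|\min(s^\alpha,t_i)+2\sum_{l\ge0}|\xi_{l,i}|\min(\tau^l,t_i).
\]
Apply (\ref{weights}) to $B$ with weights $\min(1,t_i/s^\alpha)$, and to $\xi_l$ with weights $\min(1,t_i/\tau^l)$. In both cases use weight zero outside the large coordinates. Call the remainders $R_B$ and $R_l$. For large $i$ we have $\sum_l\min(\tau^l,t_i)\le(l_0+2)t_i$. Since $\beta\le p$,
\[
\sum_{i\text{ large}}g(\hat x_i,x_i)\le\big(-1+2\sqrt p\,(l_0+3)\big)\sum_{i\text{ large}}t_i+2s^\alpha R_B+2\sum_{l\ge0}\tau^lR_l .
\]
The first coefficient is negative for small $p$. By Lemma~\ref{lem_info}, the means of the other terms are bounded by the first two terms of (\ref{gain}).

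The small coordinates contribute at most $N\tau^{l_0}$, by (\ref{scalar}). This proves the last assertion of the lemma. It remains to improve this bound in the two main cases.\\

\noindent\textbf{Step 4: a fixed small guess loses on average.} Fix $h$ with $\tau^{l+1}<t=|h|^\alpha\le\tau^l$. We claim that
\begin{align}\label{drift}
\E g(h,u_i)\le-\tfrac12te^{-p(l+1)}\le-\tfrac14t\,2^{-l}.
\end{align}
Let $V$ be the event $\xi_{0,i}=\dots=\xi_{l,i}=0$. Then $\PP(V)\ge e^{-p(l+1)}$ and $\E(|u_i|^\alpha\mid V)\le p\tau^{l+1}/(1-\tau)\le2pt$.

If $\alpha=1$ and $u_i$ is symmetric, then
\[
\E g(h,u_i)=-\E(t-|u_i|)_+\le-te^{-p(l+1)}(1-2p),
\]
which proves the claim.

Suppose instead that $\alpha<1$ and the signal is nonnegative. Put $\kappa=\rho^{1-\alpha}<1$. For $j\le l$, the first nonzero term of $(\xi_{0,i},\xi_{1,i},\dots)$ has index $j$ with probability at most $pe^{-pj}$. On that event $u_i\ge\rho^j\ge\rho^l\ge|h|$. Using $(1-z)^\alpha\ge1-z$ on $[0,1]$, we get
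\[
g(h,u_i)\le|h|\,u_i^{\alpha-1}\le t\kappa^{l-j}.
\]
On $V$ we use $g(h,u_i)\le-t+2u_i^\alpha$. Together these give
\[
\E g(h,u_i)\le te^{-p(l+1)}\Big(-1+4p+pe^p\sum_{m\ge0}(\kappa e^p)^m\Big).
\]
The bracket is at most $-1/2$ when $p_0$ is small enough in terms of $\alpha$. This proves (\ref{drift}).\\

\noindent\textbf{Step 5: small coordinates.} For small $i$, define $l(i)\ge l_0$ by $\tau^{l(i)+1}<t_i\le\tau^{l(i)}$, and let $u_i'=\sum_{j\le2l(i)}\rho^j\xi_{j,i}$. By (\ref{scalar}),
\[
g(\hat x_i,x_i)\le g(\hat x_i,u_i')+2\tau^{l_0}|B_i|+2\sum_{j>2l(i)}\tau^j|\xi_{j,i}| .
\]
Apply (\ref{weights}) to $\xi_j$ with weights $1\{i\text{ small},\ 2l(i)<j\}$, and call the remainder $R_j'$. Put
\[
\psi_i=g(\hat x_i,u_i')+3\sqrt p\,\tau^{2l(i)+1}.
\]
Then
\begin{align}\label{smallsum}
\sum_{i\text{ small}}g(\hat x_i,x_i)\le\sum_{l\ge l_0}\ \sum_{i:\,l(i)=l}\psi_i+2\tau^{l_0}\sum_i|B_i|+2\sum_{j\ge0}\tau^jR_j' .
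\end{align}
The last two terms are nonnegative. Their means are $O(K\tau^{l_0})$ and $O((H+1)/\log(1/p))$, respectively.

For the first term, fix $l$ and a value of $\hat x$, and let $(\xi_0,\dots,\xi_{2l})$ have its unconditional law. The variables $\psi_i$ with $l(i)=l$ are then independent, and $|\psi_i|\le2t_i$. By (\ref{drift}) and (\ref{scalar}), for small $p$,
\[
\E\psi_i\le-\tfrac14t_i2^{-l}+6\sqrt p\,\tau^{2l+1}\le-\tfrac18t_i2^{-l}.
\]
Let $\theta_l=50^l/32$, so that $\theta_lt_i\le2^{-l}/32$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives
\[
\E e^{\theta_l\psi_i}\le1-\tfrac18\theta_lt_i2^{-l}+4\theta_l^2t_i^2\le1 .
\]
Hence (\ref{DV}) applies with $Z=(\xi_0,\dots,\xi_{2l})$ and $F=\theta_l\sum_{i:\,l(i)=l}\psi_i$. With Lemma~\ref{lem_info} it gives, under the true joint law,
\[
\E\Big(\sum_{i:\,l(i)=l}\psi_i\Big)_+\le32\cdot50^{-l}\big((2l+1)H+1\big).
\]
The sum over $l\ge l_0$ is $O(10^{-l_0}(H+1))$, which is $O((H+1)/\log(1/p))$. Combining this with (\ref{smallsum}) and Step 3 proves (\ref{gain}).

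\section{Proof of Lemma~\ref{lem_basic}}\label{app_basic}

First take $x$ uniform on $[0,1]^K\times\{0\}^{N-K}$. Then $\sigma_K(x)=0$, so success means exact recovery. Some fixed $A$ is therefore injective on a subset of $\mathbb{R}^K$ of positive measure. By Fubini's theorem it has no kernel in $\mathbb{R}^K$, so $M\ge K$. This suffices if $N\le1000K$.

For $N>1000K$, let $x=\sum_{l\ge0}\rho^l\chi_l$, where the $\chi_l$ are indicators of independent uniform $K$-subsets. Let $S$ be the support of $\chi_0$. Lemma~\ref{lem_ss} gives $I(S;Ax)\le H$. We have $\sigma_K(x)\le\|x-\chi_0\|_\alpha^\alpha\le K/99$, so success implies $\|\hat x-\chi_0\|_\alpha^\alpha\le3K/99$. In that case the set $\hat S=\{i:\hat x_i>1/2\}$ satisfies
\[
|\hat S|\le2K,\qquad|\hat S\cap S|\ge K/2 .
\]
For a fixed $\hat S$, this event has probability at most $2^K(2K/N)^{K/2}=(8K/N)^{K/2}$. Apply (\ref{DV}) with $F=\frac K2\log\frac N{8K}$ on the event and $F=-\infty$ off it. We obtain
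\[
\frac{3K}8\log\frac N{8K}\le H+\log2 ,
\]
and hence $M\gtrsim K\Lambda$.

\section{Proof of Theorem~\ref{thm_Ksparse}}\label{app_Ksparse}

For the upper bound, use one block with $m=K$, $W=\lceil12K/\epsilon\rceil$ and $\zeta=1/4$, and report its estimates on the selected set. By (\ref{block}), (\ref{match}) and (\ref{tail}), the error is at most
\[
\sigma_K(x)+3\Delta\le(1+12K/W)\,\sigma_K(x)\le(1+\epsilon)\,\sigma_K(x).
\]
The block uses $O(K\Lambda/\epsilon)$ measurements.

For the lower bound, use the nonnegative version of (\ref{prior}) with $s=\lceil100^{1/\alpha}\rceil$. Let $c_1\le\min(p_0,1/240)$ be a small constant. If $c_1/\epsilon<100s$, then Lemma~\ref{lem_basic} suffices. Otherwise choose $n$ so that $c_1K/(2\epsilon)\le L\le c_1K/\epsilon$. Since $N\ge K/\epsilon^2$, we have $p\le c_1$ and $Np^2\le K$. Lemma~\ref{lem_need} gives $\E G_+\ge Ks^\alpha/8$.

Let $S$ be the support of $\hat x$, so $|S|\le K$. Then
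\[
G_+\le\sum_{i\in S}x_i^\alpha\le s^\alpha\sum_{i\in S}B_i+\sum_{l\ge0}\tau^l\Big(K+\sum_{i=1}^N(\xi_{l,i}-1)_+\Big).
\]
The last sum has mean at most $(K+Np^2)/(1-\tau)\le3K$. Apply (\ref{weights}) to $B$ with the indicator of $S$ as weights. With Lemma~\ref{lem_info} this yields
\[
\frac K8\le\sqrt\beta\,K+\frac{2\,(sH/n+1)}{\log(1/\beta)}+\frac{3K}{100}.
\]
For small $c_1$ it follows that $M\asymp H\gtrsim(n/s)K\Lambda\asymp K\Lambda/\epsilon$.

\end{document}
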